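\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\SK}{S_{\mathrm{KKT}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}

\title{Square-Root Clustered Lasso: Short Proofs of the Finite-Sample\\ Prediction Bound and the Local Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two main theorems of Wang, Xiao and Shi on the square-root clustered Lasso: the finite-sample prediction error bound, and the local convergence rate of their proximal augmented Lagrangian algorithm (N-ALM). The prediction bound is read off from one chain of linear inequalities. The KKT error bound behind the convergence rate follows from monotonicity and one application of Robinson's theorem on polyhedral mappings, with no primal error bound or quadratic growth analysis. A single descent inequality then gives both global convergence and the rate. We add no assumptions, and both the prediction constant and the contraction factor become smaller.
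\end{abstract}

\section{Introduction}

High-dimensional regression seeks to recover a structured coefficient vector from comparatively few observations. Consider the linear model
\begin{equation}\label{model}
y=X\beta^0+\sigma\epsilon,
\end{equation}
with design $X\in\R^{n\times p}$, unknown coefficients $\beta^0\in\R^p$ and unknown noise level $\sigma>0$. The Lasso \citep{tib} exploits sparsity of $\beta^0$. To group similar coefficients as well, \citet{she} penalized their pairwise differences. To free the tuning parameter from $\sigma$, \citet{bcw} used the square-root loss. The square-root clustered Lasso (SRCL) of \citet{wxs} combines the two:
\begin{equation}\label{srcl}
\widehat\beta\in\operatorname*{arg\,min}_{\beta\in\R^p}\Big\{\frac1{\sqrt n}\|y-X\beta\|_2+\lambda p_\rho(\beta)\Big\},
\qquad p_\rho(\beta):=\|\beta\|_1+\rho\sum_{i<j}|\beta_i-\beta_j|,
\end{equation}
where $\lambda,\rho>0$. Their paper has one main statistical theorem and one main algorithmic theorem. We prove both, without using any of its intermediate results.

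The statistical theorem bounds the prediction error \citep[Section~4]{wxs}. Its original proof works in the framework of weakly decomposable norms \citep{vdg,svdg}. It compares objective values once to obtain a cone condition, and then again, after squaring, to bound the error. For the square-root Lasso and Slope, \citet{der}, building on \citet{gir}, obtains the cone condition from objective values and the error inequality from a separate first-order argument. \citet{svdg} use the first-order condition together with two-sided bounds on the residual, which they assume to be nonzero. We borrow from these works the expansion of the squared error by means of the first-order condition. The gain here is one of economy: optimality is invoked once, and the resulting chain contains the cone condition and both estimates needed in the expansion. A zero residual requires no separate treatment.

The algorithmic theorem gives the local rate of N-ALM \citep[Section~5.3]{wxs}, and here the simplification is larger. The main difficulty is an error bound for the KKT mapping, which is not polyhedral. The original proof derives quadratic growth of the loss and of the penalty from results of \citet{rob}, \citet{zs} and \citet{ag}. It combines them by bounded linear regularity, deduces a primal error bound, and lifts this to the KKT system. A different argument handles zero residuals. The convergence theory is then imported from \citet{lst}. Related KKT error bounds are studied by \citet{lili} for a differentiable loss and by \citet{dly} under strict complementarity.

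We instead replace the graph of the subdifferential of the loss by one polyhedron contained in it. Monotonicity shows that the cost of this replacement can be absorbed. The general idea of pairing a polyhedral bound with partial strong monotonicity goes back to \citet{lt}, who used it for smooth objectives. We then analyze the computed iterates directly, so that resolvents and maximal monotonicity are not needed. This last step adapts the proximal point arguments of \citet{roc76}, \citet{luq} and \citet{lst}, with relative errors treated in the spirit of \citet{ss}; see also \citet{ty} for convergence under a relative error criterion.

The paper proceeds as follows. Section~\ref{prel} collects the tools. Section~\ref{pred} proves the prediction bound, and Section~\ref{conv} proves the KKT error bound and the convergence rate. Section~\ref{concl} concludes.

\medskip\noindent\textbf{Notation.}
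We write $\ell(z):=\|z\|_2/\sqrt n$ for the loss, $\varphi:=\lambda p_\rho$ for the penalty, and $p_\rho^\star$ for the dual norm of $p_\rho$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. For a positive definite matrix $\M$, the symbols $\|\cdot\|_\M$ and $\dist_\M$ refer to the inner product $\langle x,x'\rangle_\M:=\langle x,\M x'\rangle$. Without a subscript, $\dist$ is the Euclidean distance.

\section{Preliminaries}\label{prel}

\subsection{Basic Facts on the Square-Root Loss}

The subdifferential of the loss is described by
\begin{equation}\label{sub}
w\in\partial\ell(z)\quad\Longleftrightarrow\quad \|w\|_2\le1/\sqrt n\ \text{ and }\ z=\sqrt n\,\|z\|_2\,w.
\end{equation}
In particular, $\|w\|_2=1/\sqrt n$ whenever $z\ne0$. For $u=(w,\beta,z)\in\R^n\times\R^p\times\R^n$, the KKT mapping and its zero set are
\begin{equation}\label{kkt}
\T(u):=\{z-X\beta+y\}\times\big(X^\top w+\partial\varphi(\beta)\big)\times\big(\partial\ell(z)-w\big),
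\qquad \SK:=\T^{-1}(0).
\end{equation}
By the sum and chain rules for finite convex functions, $\beta$ solves \eqref{srcl} if and only if $(w,\beta,X\beta-y)\in\SK$ for some $w$. The objective is continuous and coercive, so $\SK\neq\emptyset$. Subdifferentials of finite convex functions are monotone and have closed graphs. Hence the graph of $\T$ and the set $\SK$ are closed. These standard facts can be found in \citet[Sections~23--24]{roc70}.

\subsection{Basic Facts on the Clustered Lasso Penalty}

For an index set $S$ of size $s$ with $\rho s<1$, put
\[
p_\rho^c(x):=(1-\rho s)\|x_{S^c}\|_1+\rho\sum_{i<j,\ i,j\notin S}|x_i-x_j|,
\qquad K:=\frac{1+\rho s}{1-\rho s}.
\]
Note that $p_\rho^c(x)$ depends only on $x_{S^c}$. The next lemma merges two estimates of \citet{wxs}, the lower one being weak decomposability.

\begin{lemma}\label{split}
For every $x\in\R^p$, we have $p_\rho^c(x)\le p_\rho(x)-p_\rho(x_S)\le Kp_\rho^c(x)$.
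\end{lemma}

\begin{proof}
By the definitions,
\[
p_\rho(x)-p_\rho(x_S)-p_\rho^c(x)=\rho\sum_{i\in S,\ j\notin S}\big(|x_i-x_j|-|x_i|+|x_j|\big).
\]
Each summand lies in $[0,2|x_j|]$, and $2\rho s\|x_{S^c}\|_1\le(K-1)p_\rho^c(x)$.
\end{proof}

A set-valued mapping is \emph{polyhedral} if its graph is a finite union of convex polyhedra. The mapping $\partial\varphi$ is polyhedral. Indeed, $\varphi=\max_{a\in\mathcal A}\langle a,\cdot\rangle$ for a finite set $\mathcal A$, so the graph of $\partial\varphi$ is the union, over nonempty $J\subseteq\mathcal A$, of the polyhedra
\[
\{\beta:\langle a-a',\beta\rangle\ge0\text{ for all }a\in J,\ a'\in\mathcal A\}\times\operatorname{conv}J.
\]
Section~\ref{conv} uses the following classical consequence of Hoffman's bound for linear inequalities. It is Proposition~1 of \citet{rob}, applied to $\Psi^{-1}$.

\begin{proposition}[Robinson]\label{robinson}
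Let $\Psi$ be a polyhedral mapping between Euclidean spaces with $\Psi^{-1}(0)\ne\emptyset$. There are $H,\eta>0$ such that $\dist(u,\Psi^{-1}(0))\le H\|\zeta\|_2$ whenever $\zeta\in\Psi(u)$ and $\|\zeta\|_2\le\eta$.
\end{proposition}

\section{Finite-sample Prediction Error Bound}\label{pred}

In this section, $\epsilon\sim N(0,I_n)$ is independent of $X$, and probabilities are conditional on $X$. Let $S$ be the support of $\beta^0$, with $s:=|S|\ge1$. For $\alpha\in(0,1)$, let $q_{1-\alpha/2}$ be the $(1-\alpha/2)$-quantile of
\[
\Lambda:=p_\rho^\star\Big(\frac{X^\top\epsilon}{\sqrt n\,\|\epsilon\|_2}\Big),
\]
a random variable that does not involve $\sigma$. The compatibility constant is
\begin{equation}\label{compat}
\kappa_\rho(L,S):=\inf\Big\{\frac{\sqrt s\,\|Xx\|_2}{\sqrt n\,p_\rho(x_S)}:\ x_S\neq0,\ \ p_\rho^c(x)\le Lp_\rho(x_S)\Big\}.
\end{equation}

\begin{theorem}[Prediction error bound]\label{thm:pred}
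Suppose that $\rho s<1$ and $c(1-\rho s)>1+\rho s$, and set
\[
L:=\frac{(c+1)(1-\rho s)}{c(1-\rho s)-(1+\rho s)}=\frac{c+1}{c-K}.
\]
Assume that $\lambda\ge cq_{1-\alpha/2}$, $\kappa_\rho(L,S)>0$ and $t:=\lambda\sqrt s/\kappa_\rho(L,S)\le r<1$. Let $M$ satisfy $\mathbb P(\|\epsilon\|_2>M\sqrt n)\le\alpha/2$. Then, with probability at least $1-\alpha$, every solution of \eqref{srcl} satisfies
\[
\frac1{\sqrt n}\|X(\widehat\beta-\beta^0)\|_2\le C\sigma\lambda\frac{\sqrt s}{\kappa_\rho(L,S)},
\qquad C:=\frac{ML}{1-r}.
\]
One may take $M=\sqrt{2/\alpha}$, and then $C$ depends only on $\alpha$, $L$ and $r$.
\end{theorem}

\begin{proof}
The last assertion follows from Markov's inequality for $\|\epsilon\|_2^2$. With probability at least $1-\alpha$, we have $\Lambda\le\lambda/c$ and $0<\|\epsilon\|_2\le M\sqrt n$. We work on this event.

Choose $(\widehat w,\widehat\beta,\widehat z)\in\SK$. Put $z^0:=-\sigma\epsilon$ and $w^0:=-\epsilon/(\sqrt n\|\epsilon\|_2)\in\partial\ell(z^0)$, and write
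\[
\Delta:=\widehat\beta-\beta^0,\qquad h:=X\Delta=\widehat z-z^0,\qquad A:=\lambda p_\rho(\Delta_S),\qquad B:=\lambda p_\rho^c(\Delta)=\lambda p_\rho^c(\widehat\beta).
\]
Then
\begin{equation}\label{chain}
B-A\ \le\ \varphi(\widehat\beta)-\varphi(\beta^0)\ \le\ -\langle\widehat w,h\rangle\ \le\ -\langle w^0,h\rangle\ \le\ \frac{A+KB}{c}.
\end{equation}
The first inequality is Lemma~\ref{split} at $\widehat\beta$, combined with $\varphi(\widehat\beta_S)\ge\varphi(\beta^0)-A$. The second holds because $-X^\top\widehat w\in\partial\varphi(\widehat\beta)$. The third is the monotonicity of $\partial\ell$. The fourth follows from $-\langle w^0,h\rangle\le\Lambda p_\rho(\Delta)$ and Lemma~\ref{split} at $\Delta$.

The two ends of \eqref{chain} give $B\le LA$, so $\sqrt nA\le t\|h\|_2$ by \eqref{compat}. Since $(1+KL)/c=L-1$, the chain also gives $\langle\widehat w,h\rangle\le A$ and $-\langle w^0,h\rangle\le(L-1)A$. By \eqref{sub}, these imply
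\begin{equation}\label{angles}
\langle\widehat z,h\rangle\le t\|\widehat z\|_2\|h\|_2,
\qquad -\langle z^0,h\rangle\le(L-1)t\|z^0\|_2\|h\|_2.
\end{equation}
The left-hand sides add up to $\|h\|_2^2$, and $\|\widehat z\|_2\le\|h\|_2+\|z^0\|_2$. Therefore $\|h\|_2\le t\|h\|_2+Lt\|z^0\|_2$. As $t\le r$ and $\|z^0\|_2\le\sigma M\sqrt n$, the theorem follows.
\end{proof}

\begin{remark}
The constant of \citet{wxs} simplifies to $2ML/(1-r^2)$, with $M^2=1+2\sqrt{x/n}+2x/n$ and $x=\log(2/\alpha)$. This $M$ is also admissible above, by the bound $\mathbb P(\|\epsilon\|_2^2\ge n+2\sqrt{nx}+2x)\le e^{-x}$ of \citet{lm}. With this choice, our constant is theirs multiplied by $(1+r)/2<1$. Their normalization of the columns of $X$ is not needed.
\end{remark}

\section{Convergence Analysis of N-ALM}\label{conv}

From now on, $X$ and $y$ are arbitrary data, and the model \eqref{model} plays no role.

\subsection{An Error Bound for the KKT Mapping}

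We first check that $\T$ is monotone relative to its zeros, keeping the extra term supplied by the curvature of the sphere.

\begin{lemma}\label{mono}
Let $u=(w,\beta,z)$ and $v=(v_1,v_2,v_3)\in\T(u)$, and put $\omega:=w+v_3\in\partial\ell(z)$. For every $u^*=(w^*,\beta^*,z^*)\in\SK$,
\[
\langle v,u-u^*\rangle\ \ge\ \tfrac12\sqrt n\,\|z\|_2\,\|\omega-w^*\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $g:=v_2-X^\top w\in\partial\varphi(\beta)$ and $g^*:=-X^\top w^*\in\partial\varphi(\beta^*)$. Substituting $v_1=(z-z^*)-X(\beta-\beta^*)$ and cancelling the cross terms, we get
\[
\langle v,u-u^*\rangle=\langle g-g^*,\beta-\beta^*\rangle+\langle w^*-\omega,z^*\rangle+\langle\omega-w^*,z\rangle.
\]
The first term is nonnegative by monotonicity. So is the second, since $\langle\omega,z^*\rangle\le\ell(z^*)=\langle w^*,z^*\rangle$. This settles the case $z=0$. If $z\neq0$, then \eqref{sub} gives $\|\omega\|_2\ge\|w^*\|_2$ and shows that the third term equals
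\[
\tfrac12\sqrt n\,\|z\|_2\big(\|\omega-w^*\|_2^2+\|\omega\|_2^2-\|w^*\|_2^2\big).\qedhere
\]
\end{proof}

\begin{theorem}[KKT error bound]\label{thm:eb}
Let $\bar u=(\bar w,\bar\beta,\bar z)\in\SK$ satisfy
\begin{equation}\label{nondeg}
\bar z\ne0,\qquad\text{or}\qquad\bar z=0\ \text{ and }\ \|\bar w\|_2<1/\sqrt n.
\end{equation}
Then there are $\kappa,\varepsilon>0$ such that
\begin{equation}\label{eb}
\dist(u,\SK)\le\kappa\dist(0,\T(u))\qquad\text{whenever }\|u-\bar u\|_2\le\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
Define a polyhedron in $(w,z)$-space by
\[
P:=\begin{cases}\{\bar w\}\times\{\theta\bar w:\theta\ge0\},&\bar z\ne0,\\ Q\times\{0\},&\bar z=0,\end{cases}
\]
where $Q$ is a closed cube centered at $\bar w$ and contained in $\{w:\|w\|_2<1/\sqrt n\}$. By \eqref{sub}, $P$ contains $(\bar w,\bar z)$, and every $(w,z)\in P$ satisfies $w\in\partial\ell(z)$. Hence the polyhedral mapping
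\[
\Psi(u):=\{z-X\beta+y\}\times\big(X^\top w+\partial\varphi(\beta)\big)\times\big((w,z)-P\big)
\]
satisfies $\bar u\in\Psi^{-1}(0)\subseteq\SK$. Let $H$ and $\eta$ be given by Proposition~\ref{robinson}.

Take $\|u-\bar u\|_2\le\varepsilon$ and $v\in\T(u)$, and put $d:=\dist(u,\SK)\le\varepsilon$ and $\omega:=w+v_3$. We may assume $\|v\|_2\le\varepsilon$, since otherwise $d\le\|v\|_2$. We claim that there is a constant $C_1$ such that, for all sufficiently small $\varepsilon$,
\begin{equation}\label{claim}
\dist((\omega,z),P)\le C_1\sqrt{\|v\|_2\,d}.
\end{equation}

\emph{Case 1: $\bar z\ne0$.} Lemma~\ref{mono}, applied to $0\in\T(\bar u)$, shows that $w^*=\bar w$ for every $u^*\in\SK$. Put $\theta:=\sqrt n\|z\|_2$, which stays in a fixed compact subset of $(0,\infty)$ for small $\varepsilon$. Compare $(\omega,z)=(\omega,\theta\omega)$ with $(\bar w,\theta\bar w)\in P$, and apply Lemma~\ref{mono} with $u^*$ nearest to $u$. This gives
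\[
\dist((\omega,z),P)^2\le(1+\theta^2)\|\omega-\bar w\|_2^2\le2(\theta+\theta^{-1})\|v\|_2\,d.
\]

\emph{Case 2: $\bar z=0$.} Since $\|\omega-\bar w\|_2\le2\varepsilon$, we have $\omega\in Q$ for small $\varepsilon$. Then $z=0$ by \eqref{sub}, so $(\omega,z)\in P$.

This proves \eqref{claim}. Since $w=\omega-v_3$, the set $\Psi(u)$ contains a vector of norm at most $\|v\|_2+\dist((\omega,z),P)\le(1+C_1)\varepsilon$. Shrink $\varepsilon$ so that this is at most $\eta$. Proposition~\ref{robinson} yields
\[
d\le H\|v\|_2+HC_1\sqrt{\|v\|_2\,d}\le H\|v\|_2+\tfrac12H^2C_1^2\|v\|_2+\tfrac12d.
\]
Thus \eqref{eb} holds with $\kappa=\max\{1,\,2H+H^2C_1^2\}$.
\end{proof}

\subsection{Global Convergence and Local Rate}

We recall the N-ALM iteration of \citet{wxs}. Its parameters satisfy
\[
0<\sigma_k\uparrow\sigma_\infty\le+\infty,\qquad \tau_k\downarrow\tau_\infty>0,\qquad 0\le\delta_k<1,\qquad \textstyle\sum_k\delta_k<\infty.
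\]
Set $\M_k:=\operatorname{Diag}(\tau_kI_n,I_p,I_n)$. These matrices are nonincreasing and bounded below by $\min\{1,\tau_\infty\}I$, and the largest eigenvalue of $\M_k$ is $\gamma_k:=\max\{1,\tau_k\}$. Given $u^k=(w^k,\beta^k,z^k)$, the method finds an approximate minimizer $w^{k+1}$ of
\[
\psi_k(w):=\max_{\beta,z}\Big\{\langle y+z-X\beta,w\rangle-\varphi(\beta)-\ell(z)-\frac{\|\beta-\beta^k\|_2^2+\|z-z^k\|_2^2}{2\sigma_k}\Big\}+\frac{\tau_k}{2\sigma_k}\|w-w^k\|_2^2.
\]
It then takes the corresponding maximizer,
\begin{equation}\label{update}
\beta^{k+1}=\Prox_{\sigma_k\varphi}(\beta^k-\sigma_kX^\top w^{k+1}),
\qquad z^{k+1}=\Prox_{\sigma_k\ell}(z^k+\sigma_kw^{k+1}),
\end{equation}
where $x^+=\Prox_f(x)$ means $x-x^+\in\partial f(x^+)$. The gradient formula for Moreau envelopes gives
\begin{equation}\label{grad}
\nabla\psi_k(w^{k+1})=z^{k+1}-X\beta^{k+1}+y+\frac{\tau_k}{\sigma_k}(w^{k+1}-w^k).
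\end{equation}
The original analysis imposes an absolute stopping criterion (A) and a relative one (B). We need only the latter:
\begin{equation}\label{stop}
\|\nabla\psi_k(w^{k+1})\|_2\le\frac{\delta_k\min\{\sqrt{\tau_k},1\}}{\sigma_k}\,\|u^{k+1}-u^k\|_{\M_k}.\tag{B}
\end{equation}

\begin{theorem}[Convergence rate of N-ALM]\label{thm:rate}
Under \eqref{stop}, the sequence $u^k$ converges to some $\bar u\in\SK$. Suppose that $\bar u$ satisfies \eqref{nondeg}, and let $\kappa$ be any constant for which \eqref{eb} holds near $\bar u$. Then, for all large $k$,
\[
\dist_{\M_k}(u^{k+1},\SK)\le\widehat\mu_k\dist_{\M_k}(u^k,\SK),
\qquad
\widehat\mu_k:=\frac{1+\delta_k}{\sqrt{1-\delta_k}}\cdot\frac{\kappa\gamma_k}{\sqrt{\sigma_k^2+\kappa^2\gamma_k^2}}.
\]
\end{theorem}

\begin{proof}
Put $b_k:=\|u^{k+1}-u^k\|_{\M_k}$ and $\xi^k:=(\sigma_k\tau_k^{-1}\nabla\psi_k(w^{k+1}),0,0)$. Criterion \eqref{stop} gives $\|\xi^k\|_{\M_k}\le\delta_kb_k$. Together with \eqref{update} and \eqref{grad}, this shows that
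\begin{equation}\label{incl}
v^k:=\sigma_k^{-1}\M_k(u^k-u^{k+1}+\xi^k)\in\T(u^{k+1}),
\qquad \|v^k\|_2\le\frac{\sqrt{\gamma_k}}{\sigma_k}(1+\delta_k)b_k.
\end{equation}
Let $u^*\in\SK$ and $D:=\|u^{k+1}-u^*\|_{\M_k}$. Lemma~\ref{mono} gives $\langle v^k,u^{k+1}-u^*\rangle\ge0$, so
\[
2\langle u^k-u^{k+1},u^{k+1}-u^*\rangle_{\M_k}\ge-2\delta_kb_kD\ge-\delta_k(b_k^2+D^2).
\]
Adding $b_k^2+D^2$ to both ends yields the descent inequality
\begin{equation}\label{descent}
\|u^k-u^*\|_{\M_k}^2\ge(1-\delta_k)\big(b_k^2+\|u^{k+1}-u^*\|_{\M_k}^2\big).
\end{equation}

The products $\pi_k:=\prod_{j<k}(1-\delta_j)$ have a positive limit. By \eqref{descent}, the nonnegative quantity $\pi_k\|u^k-u^*\|_{\M_k}^2$ decreases by at least $\pi_{k+1}b_k^2$ at step $k$. Hence $u^k$ is bounded, $b_k\to0$ and $v^k\to0$. Since $\T$ has a closed graph, any cluster point $\bar u$ lies in $\SK$. For $u^*=\bar u$, the nonincreasing quantity above tends to zero along a subsequence, so $u^k\to\bar u$.

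For large $k$, we may therefore apply \eqref{eb} at $u^{k+1}$. With $d_+:=\dist_{\M_k}(u^{k+1},\SK)$ and $a:=\kappa\gamma_k/\sigma_k$, \eqref{incl} gives $d_+\le\sqrt{\gamma_k}\,\kappa\|v^k\|_2\le a(1+\delta_k)b_k$. Taking $u^*$ nearest to $u^k$ in the $\M_k$-norm in \eqref{descent}, we conclude that
\[
(1+a^2)d_+^2\le a^2(1+\delta_k)^2(b_k^2+d_+^2)\le\frac{a^2(1+\delta_k)^2}{1-\delta_k}\dist_{\M_k}(u^k,\SK)^2.\qedhere
\]
\end{proof}

\begin{remark}
Since $\sqrt{1-\delta_k}\ge1-\delta_k$, we have
\[
\widehat\mu_k\le\mu_k:=\frac1{1-\delta_k}\bigg(\delta_k+\frac{(1+\delta_k)\kappa\gamma_k}{\sqrt{\sigma_k^2+\kappa^2\gamma_k^2}}\bigg),
\]
and $\mu_k$ is the factor of \citet{wxs}. Thus Theorem~\ref{thm:rate} contains their rate theorem. Both factors tend to $\kappa\gamma_\infty/\sqrt{\sigma_\infty^2+\kappa^2\gamma_\infty^2}<1$, where $\gamma_\infty:=\max\{1,\tau_\infty\}$. As $\M_k$ is nonincreasing, $\dist_{\M_k}(u^k,\SK)$ converges Q-linearly, and Q-superlinearly when $\sigma_\infty=+\infty$.
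\end{remark}

\section{Conclusion}\label{concl}

We reproved the prediction error bound for the square-root clustered Lasso and the convergence rate of N-ALM. Both proofs rest on monotonicity and on the relation $z=\sqrt n\|z\|_2w$ between a residual and its subgradient. Beyond elementary convex analysis, the three theorems use only Robinson's result on polyhedral mappings. Section~\ref{conv} applies unchanged to any polyhedral norm penalty, including those of the square-root Lasso and Slope. As in the original work, no rate is claimed when $\bar z=0$ and $\|\bar w\|_2=1/\sqrt n$.

\begin{thebibliography}{99}

\bibitem[Arag\'on Artacho and Geoffroy(2008)]{ag}
Arag\'on Artacho FJ, Geoffroy MH (2008) Characterization of metric regularity of subdifferentials. J Convex Anal 15:365--380

\bibitem[Belloni et~al.(2011)]{bcw}
Belloni A, Chernozhukov V, Wang L (2011) Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98:791--806

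\bibitem[Derumigny(2018)]{der}
Derumigny A (2018) Improved bounds for Square-Root Lasso and Square-Root Slope. Electron J Stat 12:741--766

\bibitem[Ding et~al.(2026)]{dly}
Ding L, Lu H, Yang J (2026) On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054

\bibitem[Giraud(2015)]{gir}
Giraud C (2015) Introduction to High-Dimensional Statistics. CRC Press

\bibitem[Laurent and Massart(2000)]{lm}
Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. Ann Stat 28:1302--1338

\bibitem[Li and Li(2026)]{lili}
Li J, Li Q (2026) Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587

\bibitem[Li et~al.(2020)]{lst}
Li X, Sun D, Toh KC (2020) An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming. SIAM J Optim 30:2410--2440

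\bibitem[Luo and Tseng(1992)]{lt}
Luo ZQ, Tseng P (1992) On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J Control Optim 30:408--425

\bibitem[Luque(1984)]{luq}
Luque FJ (1984) Asymptotic convergence analysis of the proximal point algorithm. SIAM J Control Optim 22:277--293

\bibitem[Robinson(1981)]{rob}
Robinson SM (1981) Some continuity properties of polyhedral multifunctions. Math Program Study 14:206--214

\bibitem[Rockafellar(1970)]{roc70}
Rockafellar RT (1970) Convex Analysis. Princeton University Press

\bibitem[Rockafellar(1976)]{roc76}
Rockafellar RT (1976) Monotone operators and the proximal point algorithm. SIAM J Control Optim 14:877--898

\bibitem[She(2010)]{she}
She Y (2010) Sparse regression with exact clustering. Electron J Stat 4:1055--1096

\bibitem[Solodov and Svaiter(1999)]{ss}
Solodov MV, Svaiter BF (1999) A hybrid projection-proximal point algorithm. J Convex Anal 6:59--70

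\bibitem[Stucky and van de Geer(2017)]{svdg}
Stucky B, van de Geer S (2017) Sharp oracle inequalities for square root regularization. J Mach Learn Res 18(67):1--29

\bibitem[Tao and Yuan(2016)]{ty}
Tao M, Yuan X (2016) On the optimal linear convergence rate of a generalized proximal point algorithm. arXiv:1605.05474

\bibitem[Tibshirani(1996)]{tib}
Tibshirani R (1996) Regression shrinkage and selection via the lasso. J R Stat Soc Ser B 58:267--288

\bibitem[van de Geer(2014)]{vdg}
van de Geer S (2014) Weakly decomposable regularization penalties and structured sparsity. Scand J Stat 41:72--86

\bibitem[Wang et~al.(2026)]{wxs}
Wang S, Xiao Y, Shi M (2026) Square-root clustered Lasso for high-dimensional linear regression with finite-sample theory and efficient algorithm implementation. arXiv:2610.35390

\bibitem[Zhou and So(2017)]{zs}
Zhou Z, So AMC (2017) A unified approach to error bounds for structured convex optimization problems. Math Program 165:689--728

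\end{thebibliography}
\end{document}
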